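# Relaxation Can Destroy Convergence of the Inertial Subgradient Extragradient Method: Order-Sharp Parameter Regions for Convex and Quasiconvex Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the relaxed inertial subgradient extragradient method in a real Hilbert space when the cost operator is an $L$-Lipschitz gradient whose potential attains its minimum on the feasible set. For constant inertia $\theta$, constant relaxation $\rho$ and a stepsize $\lambda$ with $\sigma:=\lambda L\le1/2$, we determine the region of guaranteed convergence up to absolute constants.

For convex potentials the region is $1-\theta+\rho\gtrsim\sigma\sqrt\rho$. For quasiconvex potentials with sequentially weakly continuous gradient, one needs $1-\theta\gtrsim\sigma\rho$ as well. For unconstrained convex problems the region is $1-\theta+\sigma\rho\gtrsim\sigma^2\sqrt{\sigma\rho}$.

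Consequently, for $\theta$ close to $1$, there is a strongly convex quadratic program in two variables on which the method converges for $\rho=1$ and for very small $\rho$, but fails for $\rho=1-\theta$ from an open set of starting pairs. On convex problems, every $\rho\ge4\sigma^2$ admits Nesterov's inertial factors and the rate $O(1/n^2)$. The order $\sigma^2$ is optimal if all inertial factors are to be allowed. It becomes $\sigma^3$ when the half-space is replaced by the feasible set.

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $\mathcal C\subseteq\mathcal H$ is nonempty, closed and convex, and $A:\mathcal H\to\mathcal H$ is $L$-Lipschitz continuous. We write $VI(\mathcal C,A)$ for the set of points $x\in\mathcal C$ that satisfy the variational inequality

$$\langle Ax,y-x\rangle\ge0\quad\forall y\in\mathcal C.\tag{1.1}$$

Korpelevich's extragradient method [16] for (1.1) projects twice onto $\mathcal C$ in each iteration. Censor, Gibali and Reich [9] replaced the second projection by a projection onto a half-space, and Liu and Yang [18] extended the resulting subgradient extragradient method to quasimonotone operators.

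Ogwo, Izuchukwu, Shehu and Mewomo [22] added an inertial factor $\theta_n$ and a relaxation factor $\rho_n$. For constant factors with $\rho<1$, their Assumption 3.1 reads

$$\rho\,\theta(1+\theta)<(1-\rho)(1-\theta)^2.\tag{1.2}$$

Similar conditions are known for the proximal method [3], the hybrid proximal extragradient method [1] and Tseng's method [8]. Each requires $\rho=O((1-\theta)^2)$, and each remains valid when $\rho$ is decreased.

The basic examples of quasimonotone operators are gradients of quasiconvex functions; see [22, Lemma 2.1(2)]. For gradients one expects (1.2) to be pessimistic, since exact gradient and proximal steps on a convex function require no such trade-off [2,4]. Moreover, the experiments in [22] succeed with sequences tending to $(\theta,\rho)=(19/20,1/20)$ and $(9/10,1/10)$. These pairs violate (1.2), and both lie on the line $\rho=1-\theta$. This suggests the following question.

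*For which $\theta$, $\rho$ and $\lambda$ does the method of [22] converge whenever $A$ is the gradient of a convex, or a quasiconvex, function?*

Theorem 3.4 answers it up to absolute constants, for constant parameters and $\lambda L\le1/2$. For $\theta$ near $1$, the relaxation factors that are safe on all convex problems do not form an interval. The excluded factors surround $\rho=1-\theta$, and the failure already occurs for a quadratic objective with bound constraints.

Several earlier results are related to ours.

- The extragradient method without inertia was analysed for minimization in [20]. Monteiro and Svaiter [19] accelerate hybrid proximal extragradient steps by a different recursion.
- Accelerated methods with adversarial relative errors in the gradient are studied in [15,26].
- Ochoa, Abdelgalil and Poveda [21] show that a nonconservative term can destabilize Nesterov's differential equation. In our examples the operator is an exact gradient, and the algorithm itself creates the nonconservative term.
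- Nonconvergent orbits of momentum methods were constructed in [11,12,17]. In two of our examples we follow their idea of prescribing an orbit and fitting a function to it.

Section 2 collects the tools, and Sect. 3 states the methods and the main result. We prove the sufficient conditions in Sect. 4 and give the matching counterexamples in Sect. 5. Section 6 concludes.

## 2 Preliminaries

We denote the metric projection, normal cone and indicator function of $\mathcal C$ by $P_{\mathcal C}$, $N_{\mathcal C}$ and $\iota_{\mathcal C}$. The following facts are standard; see [6].

**Lemma 2.1** *Let $g:\mathcal H\to\mathbb R$ have an $\ell$-Lipschitz gradient, and let $x,y\in\mathcal H$.*

(a) *$g(x)\le g(y)+\langle\nabla g(y),x-y\rangle+\frac\ell2\|x-y\|^2$, and $g+\frac\ell2\|\cdot\|^2$ is convex.*

(b) *If $g$ is convex and $\delta=\nabla g(x)-\nabla g(y)$, then $\|\delta\|^2\le\ell\langle\delta,x-y\rangle$. Equivalently, $\|\delta-\frac\ell2(x-y)\|\le\frac\ell2\|x-y\|$.*

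(c) *If $g$ is quasiconvex and $g(x)\le g(y)$, then $\langle\nabla g(y),x-y\rangle\le0$.*

Suppose that $A=\nabla f$, that $f$ attains its minimum $f^*$ on $\mathcal C$, and that $\sigma=\lambda L\le1/2$. Put $\mu=0$ if $f$ is convex and $\mu=\sigma$ otherwise. Define

$$F=\lambda(f-f^*)+\iota_{\mathcal C},\qquad \Phi_\tau(x)=\min_u\Big\{F(u)+\frac1{2\tau}\|u-x\|^2\Big\}\quad(0<\tau\le1),$$

and $\Phi_0=F$. Each Moreau envelope $\Phi_\tau$ is nonnegative and vanishes exactly on $\operatorname{argmin}_{\mathcal C}f$.

**Lemma 2.2** *For $\tau\in(0,1]$, the gradient of $\Phi_\tau$ is $1/\tau$-Lipschitz and $\Phi_\tau+\mu\|\cdot\|^2$ is convex. If $R\in\lambda Ay+N_{\mathcal C}(y)$, then*

$$\nabla\Phi_\tau(y+\tau R)=R,\qquad\Phi_\tau(y+\tau R)=F(y)+\tfrac\tau2\|R\|^2.$$

**Proof** The function $G=F+\frac\mu2\|\cdot\|^2$ is convex. With $k=1-\tau\mu\ge\frac12$, completing the square gives

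$$\Phi_\tau(x)+\frac\mu{2k}\|x\|^2=\min_u\Big\{G(u)+\frac k{2\tau}\|u-x/k\|^2\Big\}.$$

By Moreau's theorem [6], the right side is convex with a $1/(\tau k)$-Lipschitz gradient, and $\nabla\Phi_\tau(x)=(x-u)/\tau$ for the minimizer $u$. By Lemma 2.1(b), $\nabla\Phi_\tau$ has Lipschitz constant $\max\{\frac1{\tau k}-\frac\mu k,\frac\mu k\}=\frac1\tau$. For $x=y+\tau R$, the point $u=y$ satisfies the optimality condition. $\square$

As in [2,3,22], we associate with $\theta_n\in[0,1)$ the numbers

$$t_n=1+\sum_{l=n}^\infty\prod_{j=n}^l\theta_j.$$

When they are finite, $t_n=1+\theta_nt_{n+1}$. We shall use the following condition of Attouch and Cabot [2]:

$$t_n<\infty\ \text{ for all }n,\qquad t_{n+1}^2-t_{n+1}\le t_n^2\ \text{ for all large }n.\tag{2.1}$$

It holds for every constant $\theta\in[0,1)$. It also holds for Nesterov's factors $\theta_n=1-\bar\theta/(n+n_0)$ with $n_0+1\ge\bar\theta\ge3$, for which $t_n=(n+n_0-1)/(\bar\theta-1)$.

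## 3 The Methods and the Main Result

**Assumption 3.1**

(a) $A=\nabla f$ is $L$-Lipschitz on $\mathcal H$, where $f$ is quasiconvex and attains its minimum $f^*$ on $\mathcal C$.

(b) $\sigma:=\lambda L\in(0,\frac12]$, $\rho\in(0,1]$ and $\theta_n\in[0,1)$.

The first method is [22, Algorithm 3.3] with a constant relaxation factor. We omit its stopping test $w_n=y_n$, which is never met in our counterexamples.

**Algorithm 3.2** *Relaxed inertial subgradient extragradient method.*

**Step 0:** Take $x_0,x_1\in\mathcal H$ and $n=1$.

**Step 1:** Compute $w_n=x_n+\theta_n(x_n-x_{n-1})$ and $y_n=P_{\mathcal C}(w_n-\lambda Aw_n)$.

**Step 2:** With $T_n=\{x:\langle w_n-\lambda Aw_n-y_n,x-y_n\rangle\le0\}$, compute

$$z_n=P_{T_n}(w_n-\lambda Ay_n),\qquad x_{n+1}=(1-\rho)w_n+\rho z_n.$$

Increase $n$ by one and repeat from Step 1.

**Algorithm 3.3** *Two-projection version.* Proceed as in Algorithm 3.2, but with $z_n=P_{\mathcal C}(w_n-\lambda Ay_n)$.

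The two algorithms coincide when $\mathcal C=\mathcal H$. For constant $\theta_n=\theta$ we write $\gamma=1-\theta$. We consider three classes of problems satisfying Assumption 3.1(a), and attach a number to each.

| Class | Additional hypotheses | Number $M$ |
|---|---|---|
| Convex | $f$ convex | $M_c=\dfrac{\gamma+\rho}{\sigma\sqrt\rho}$ |
| Quasiconvex | $A$ sequentially weakly continuous on $\mathcal C$ | $M_q=\min\Big\{M_c,\dfrac\gamma{\sigma\rho}\Big\}$ |
| Unconstrained convex | $f$ convex, $\mathcal C=\mathcal H$ | $M_u=\dfrac{\gamma+\sigma\rho}{\sigma^2\sqrt{\sigma\rho}}$ |

**Theorem 3.4** *There is an absolute constant $c>0$ with the following property. Let Assumption 3.1(b) hold with constant $\theta$, and fix one of the three classes together with its number $M$.*

(a) *If $M\ge20$, then Algorithm 3.2 converges weakly to a point of $VI(\mathcal C,A)$, for every problem in the class and all $x_0,x_1$.*

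(b) *If $M\le c$, then the class contains a problem of dimension at most four, with a unique solution, on which Algorithm 3.2 has a nonconvergent run.*

Let $\rho_*(\sigma)$ be the infimum of those $r>0$ for which a method converges weakly on the whole convex class, from every starting pair, for all constant $\theta\in[0,1)$ and all $\rho\in[r,1]$.

**Corollary 3.5** *For $0<\sigma\le\frac12$,*

$$c^2\sigma^2\le\rho_*(\sigma)\le4\sigma^2\ \text{ for Algorithm 3.2},\qquad c^2\sigma^3\le\rho_*(\sigma)\le5\sigma^3\ \text{ for Algorithm 3.3}.$$

*For small $\sigma$, the first lower bound can be replaced by $\sigma^2/100$.*

**Remark 3.6** For fixed $\theta$, the number $M_c$ is smallest at $\rho=1-\theta$, where it equals $2\sqrt\gamma/\sigma$. If $\gamma\le c^2\sigma^2/4$, this choice fails on the quadratic program of Theorem 5.1. On the same program, with the same $\theta$ and $\lambda$, Theorems 4.3 and 4.4 give convergence for every $\rho\in[4\sigma^2,1]$ and every $\rho\le\gamma^2/(100\sigma^2)$.

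## 4 Convergence Analysis

Assumption 3.1 is in force throughout this section. Put

$$R_n=w_n-z_n,\qquad e_n=z_n-y_n,\qquad v_n=x_n-x_{n-1},$$

so that $v_{n+1}=\theta_nv_n-\rho R_n$. Parts (a) and (b) of the next lemma identify the step as an inexact proximal step in the sense of Solodov and Svaiter [25].

**Lemma 4.1** *Algorithm 3.2 has the following properties.*

(a) *$R_n\in\lambda Ay_n+N_{\mathcal C}(y_n)$.*

(b) *$\|e_n\|\le\sigma\|w_n-y_n\|$, and hence $\|e_n\|\le\frac\sigma{1-\sigma}\|R_n\|\le2\sigma\|R_n\|$.*

(c) *If $q\in\mathcal C$ and $f(q)\le f(y_n)$, then*

$$\langle R_n,w_n-q\rangle\ge\tfrac23\|R_n\|^2+\lambda\langle Ay_n,y_n-q\rangle\ge\tfrac23\|R_n\|^2.$$

(d) *If $f$ is convex and $\rho\ge4\sigma^2$, then $\|e_n-\frac\rho2R_n\|\le\frac23\sqrt\rho\,\|R_n\|$.*

**Proof** We drop the index and put $D=w-y=R+e$ and $\delta=\lambda(Aw-Ay)$.

(a) The vector $w-\lambda Ay-z$ is a nonnegative multiple of $w-\lambda Aw-y\in N_{\mathcal C}(y)$.

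(b) We have $y=P_T(w-\lambda Aw)$. Firm nonexpansiveness of $P_T$ gives $\|e\|^2\le\langle e,\delta\rangle$, and $\|\delta\|\le\sigma\|D\|$.

(c) The inequality $\|D-R\|\le\frac12\|D\|$ is equivalent to $\|D-\frac43R\|\le\frac23\|R\|$. Thus $\langle R,D\rangle\ge\frac23\|R\|^2$. By (a) and Lemma 2.1(c), $\langle R,y-q\rangle\ge\lambda\langle Ay,y-q\rangle\ge0$.

(d) By Lemma 2.1(b),

$$\|e\|^2\le\langle e,\delta\rangle\le\tfrac\sigma2\langle e,D\rangle+\tfrac\sigma2\|e\|\|D\|\le\tfrac\sigma2\langle e,D\rangle+\tfrac14\|e\|^2+\tfrac{\sigma^2}4\|D\|^2.$$

This says that $\langle e-\sigma D,3e+\sigma D\rangle\le0$. Since $D=R+e$, the point $e$ lies in the ball whose diameter joins $\frac\sigma{1-\sigma}R$ to $-\frac\sigma{3+\sigma}R$. Therefore

$$\|e-\tfrac\rho2R\|\le\max\Big\{\frac\sigma{1-\sigma}-\frac\rho2,\ \frac\sigma{3+\sigma}+\frac\rho2\Big\}\|R\|.$$

Put $s=\sqrt\rho\in[2\sigma,1]$. The first entry is at most $\frac s{2-s}-\frac{s^2}2\le\frac s2$. The second is at most $\frac s6+\frac s2$. $\square$

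**Lemma 4.2** *Let $\Phi=\Phi_{1-\rho/2}$ and $\eta_n=e_n-\frac\rho2R_n$. For Algorithm 3.2 and every $x\in\mathcal H$,*

$$\Phi(x_{n+1})-\Phi(x)\le\langle R_n,x_{n+1}-x\rangle+(1+2\mu)\|\eta_n\|^2+2\mu\|x_{n+1}-x\|^2.$$

**Proof** The point $\hat x=y_n+(1-\frac\rho2)R_n$ equals $x_{n+1}-\eta_n$. By Lemma 2.2, $\nabla\Phi(\hat x)=R_n$ and

$$\Phi(x_{n+1})\le\Phi(\hat x)+\langle R_n,\eta_n\rangle+\|\eta_n\|^2,\qquad\Phi(\hat x)\le\Phi(x)+\langle R_n,\hat x-x\rangle+\mu\|\hat x-x\|^2.$$

Add these and use $\|\hat x-x\|^2\le2\|\eta_n\|^2+2\|x_{n+1}-x\|^2$. $\square$

The next proof uses the familiar energy of accelerated methods [2,5]. Its last step, the comparison of the energies at two minimizers, is taken from Jang and Ryu [13] and Boţ, Fadili and Nguyen [7].

**Theorem 4.3** *Let $f$ be convex and let (2.1) hold.*

(a) *If $\rho\ge4\sigma^2$, then Algorithm 3.2 converges weakly to a minimizer of $f$ on $\mathcal C$, and $f(y_n)-f^*=O(t_{n+1}^{-2})$.*

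(b) *If $\rho\ge5\sigma^3$, then Algorithm 3.3 converges weakly to a minimizer of $f$ on $\mathcal C$, and $f(z_n)-f^*=O(t_{n+1}^{-2})$.*

*For Nesterov's factors, both rates are $O(1/n^2)$.*

**Proof** We first show that in each case a suitable envelope $\Phi$ satisfies

$$\Phi(x_{n+1})\le\Phi(x)+\langle R_n,x_{n+1}-x\rangle+\tfrac49\rho\|R_n\|^2\quad\forall x\in\mathcal H.\tag{4.1}$$

In case (a), this follows from Lemmas 4.1(d) and 4.2. With $\hat x$ as in the last proof, convexity also gives $F(y_n)\le\Phi(\hat x)\le\Phi(x_{n+1})+\|R_n\|^2$.

In case (b), we have $R_n-\lambda Ay_n\in N_{\mathcal C}(z_n)$. Lemma 4.1(b) still holds because $P_{\mathcal C}$ is nonexpansive. Convexity and Lemma 2.1(a), both applied at $y_n$, give

$$F(u)\ge F(z_n)+\langle R_n,u-z_n\rangle-\tfrac\sigma2\|e_n\|^2\quad\forall u\in\mathcal H.$$

Take $\tau=1-\rho$ and $\Phi=\Phi_\tau$. It follows that

$$\Phi(x)\ge F(z_n)+\langle R_n,x-z_n\rangle-\tfrac\tau2\|R_n\|^2-2\sigma^3\|R_n\|^2.$$

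Since $x_{n+1}=z_n+\tau R_n$, we also have $\Phi(x_{n+1})\le F(z_n)+\frac\tau2\|R_n\|^2$. These estimates yield (4.1) and $F(z_n)\le\Phi(x_{n+1})+\|R_n\|^2$.

Now let $q$ be a minimizer, let $n$ be large, and put $t=t_{n+1}$. The points $u_n=x_{n-1}+t_nv_n$ satisfy $u_{n+1}=u_n-\rho tR_n$. Adding $t-1$ times (4.1) at $x_n$ to (4.1) at $q$ gives

$$t\Phi(x_{n+1})-(t-1)\Phi(x_n)\le\langle R_n,u_{n+1}-q\rangle+\tfrac49\rho t\|R_n\|^2.$$

Multiply by $2\rho t$ and use (2.1). Then $\mathcal E_n(q)=2\rho t_n^2\Phi(x_n)+\|u_n-q\|^2$ satisfies

$$\mathcal E_{n+1}(q)\le\mathcal E_n(q)-\tfrac19\rho^2t_{n+1}^2\|R_n\|^2.$$

Hence $\mathcal E_n(q)$ converges and $t_{n+1}R_n\to0$. This proves the rates.

The sequence $\{u_n\}$ is bounded. So is $\{x_n\}$, because

$$x_n=(1-1/t_n)x_{n-1}+u_n/t_n.\tag{4.2}$$

By (4.1) at $q$, we have $\Phi(x_n)\to0$. Thus all weak cluster points of $\{x_n\}$ are minimizers.

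If $q,q'$ are two of them, convergence of $\mathcal E_n(q)-\mathcal E_n(q')$ shows that $\langle u_n,q-q'\rangle$ converges. Condition (2.1) gives $t_{n+1}\le t_n+1$ for large $n$, so $\sum1/t_n=\infty$. By (4.2), $\langle x_n,q-q'\rangle$ converges too, which forces $q=q'$. $\square$

We turn to quasiconvex potentials. The use of sublevel sets at the end of the proof follows Kiwiel and Murty [14]; see also [10]. It makes the finiteness condition in [22, Assumption 3.2(e)] unnecessary here.

**Theorem 4.4** *Let $\theta$ be constant, and assume one of the following:*

(i) *$\gamma\ge10\sigma\sqrt\rho$;*

(ii) *$\rho\ge100\sigma^2$ and $\gamma\ge10\sigma\rho$;*

(iii) *$f$ is convex, $\mathcal C=\mathcal H$ and $\gamma\ge10\sigma^2\sqrt{\sigma\rho}$.*

*Then Algorithm 3.2 converges weakly to a point $x^*\in\mathcal C$. If $f$ is convex, or $A$ is sequentially weakly continuous on $\mathcal C$, then $x^*\in VI(\mathcal C,A)$.*

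**Proof** Take $\tau=1$ in cases (i) and (iii), and $\tau=1-\rho/2$ in case (ii). Take $\omega=1$ in cases (i) and (ii), and $\omega=1/\sigma$ in case (iii). Put $\Phi=\Phi_\tau$ and $E_n=2\rho\Phi(x_n)+\theta\|v_n\|^2$. We claim that

$$E_{n+1}-E_n\le-\tfrac\gamma2\|v_{n+1}\|^2+\tfrac2{25}\omega\rho\gamma\|R_n\|^2.\tag{4.3}$$

In each case we use the identity

$$2\rho\langle R_n,v_{n+1}\rangle=\theta^2\|v_n\|^2-\|v_{n+1}\|^2-\rho^2\|R_n\|^2.\tag{4.4}$$

**Case (i).** Let $g_n=\nabla\Phi(w_n)$. Since $R_n=\nabla\Phi(w_n-e_n)$, we have $\|g_n-R_n\|\le2\sigma\|R_n\|$. Expanding at $w_n$ with Lemma 2.2 gives

$$\Phi(x_{n+1})-\Phi(x_n)\le\langle g_n,v_{n+1}\rangle+\tfrac{\rho^2}2\|R_n\|^2+\mu\theta^2\|v_n\|^2.$$

As $2\rho\mu\le\gamma$, we have $\theta^2(1+2\rho\mu)\le\theta$. Hence (4.4) yields

$$E_{n+1}-E_n\le-\gamma\|v_{n+1}\|^2+2\rho\|g_n-R_n\|\|v_{n+1}\|\le-\tfrac\gamma2\|v_{n+1}\|^2+\tfrac{2\rho^2}\gamma\|g_n-R_n\|^2.\tag{4.5}$$

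This implies (4.3).

**Case (ii).** Lemma 4.1(b) gives $\|\eta_n\|\le(\frac19+\frac12)\sqrt\rho\,\|R_n\|$. Since $\mu\le\frac1{10}$, it follows that $2\rho(1+2\mu)\|\eta_n\|^2\le\rho^2\|R_n\|^2$. Lemma 4.2 at $x_n$ and (4.4) give $E_{n+1}-E_n\le-(\gamma-4\rho\mu)\|v_{n+1}\|^2$, which implies (4.3).

**Case (iii).** Now $\mu=0$, so (4.5) holds. The map $\nabla\Phi=\lambda A(I+\lambda A)^{-1}$ is $\sigma$-Lipschitz. Thus $\|g_n-R_n\|\le2\sigma^2\|R_n\|$, and (4.3) follows.

Next let $q$ be a minimizer, and put $\phi_n=\|x_n-q\|^2$ and $H_n=\phi_n-\theta\phi_{n-1}+2\|v_n\|^2$. We have $x_{n+1}=w_n-\rho R_n$ and

$$\|w_n-q\|^2=(1+\theta)\phi_n-\theta\phi_{n-1}+\theta(1+\theta)\|v_n\|^2.$$

Lemma 4.1(c) therefore gives

$$H_{n+1}-H_n\le2\|v_{n+1}\|^2-\tfrac13\omega\rho\|R_n\|^2.\tag{4.6}$$

In case (iii) we have also used $\lambda\langle Ay_n,y_n-q\rangle\ge\|R_n\|^2/\sigma$, which follows from Lemma 2.1(b).

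Fix $\beta\in(\frac6{25},\frac14)$. By (4.3) and (4.6), $E_n+\beta\gamma H_n$ decreases at each step by at least a fixed positive multiple of $\|v_{n+1}\|^2+\|R_n\|^2$. In particular, $\phi_n-\theta\phi_{n-1}$ is bounded above, so $\{x_n\}$ is bounded. Then $H_n$ is bounded below, and

$$\sum_n\big(\|v_n\|^2+\|R_n\|^2\big)<\infty.$$

Consequently $x_n-y_n\to0$. By (4.3), $E_n$ converges, and so does $\Phi(x_n)$. Since $\Phi$ is Lipschitz on bounded sets, Lemma 2.2 shows that $f(y_n)$ tends to some $\ell\ge f^*$.

Let $S=\operatorname{argmin}_{\mathcal C}f$ if $\ell=f^*$, and let $S=\{q\in\mathcal C:f(q)<\ell\}$ otherwise. For each $q\in S$, inequality (4.6) with $\omega=1$ holds for large $n$. Hence $H_n$ converges, and so does $\|x_n-q\|$.

Any two weak cluster points $p,p'$ therefore satisfy $p-p'\perp S-S$. They belong to $\mathcal C\cap\{f\le\ell\}$, because $f$ has closed convex sublevel sets. If $\ell=f^*$, then $p,p'\in S$. Otherwise $q+t(p-q)$ and $q+t(p'-q)$ lie in $S$ for $q\in S$ and small $t>0$. In either case $p=p'$, so $x_n\rightharpoonup x^*$.

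If $\ell=f^*$, then $x^*$ is a minimizer. This always happens for convex $f$, since then $F(y_n)\le\langle R_n,y_n-q\rangle\to0$ for a minimizer $q$.

Finally, let $\ell>f^*$. For $q\in S$ and large $n$,

$$\langle R_n,q-y_n\rangle\le\lambda\langle Ay_n,q-y_n\rangle\le0,$$

so $\langle Ay_n,q-y_n\rangle\to0$. Given $x\in\mathcal C$, apply this to $q+t(x-q)$ and $q+t(x^*-q)$ with $t>0$ small, and subtract. We obtain $\langle Ay_n,x-x^*\rangle\to0$. Weak continuity gives $\langle Ax^*,x-x^*\rangle=0$. $\square$

## 5 Counterexamples

In this section $\theta$ is constant and Assumption 3.1(b) holds. Constants in $O(\cdot)$ do not depend on $\theta,\rho,\lambda$ or $L$.

### 5.1 A quadratic program in two variables

**Theorem 5.1** *There is an absolute constant $\kappa_0>0$ with the following property. Suppose that*

$$\kappa:=\frac{\gamma+\rho}{\sqrt\rho}\le\min\Big\{\frac\sigma{10},\kappa_0\Big\}.$$

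*Put $\varepsilon=15\kappa/8$ and*

$$f(\xi_1,\xi_2)=\frac\varepsilon{2\lambda}(5\xi_1^2+\xi_2^2),\qquad\mathcal C=\{0\}\times\Big[-\frac{\pi\varepsilon}2,\frac{\pi\varepsilon}2\Big].$$

*Then $\nabla f$ is $L$-Lipschitz. For a nonempty open set of pairs $(x_0,x_1)$, the sequence $\{x_n\}$ of Algorithm 3.2 stays away from the solution $0$ and does not converge. Moreover, $\{y_n\}$ visits both endpoints of $\mathcal C$ infinitely often.*

**Proof** The Lipschitz bound follows from $5\varepsilon\le\sigma$. We use the method of averaging [24], with the discrete estimates written out. Identify $\mathbb R^2$ with $\mathbb C$, so that $\lambda Ax=\varepsilon(3x+2\bar x)$. Put $h=\sqrt\rho$, and note that $h\le\varepsilon$ and $\gamma\le h\varepsilon$.

**Step 1: One iteration.** Let $w$ lie in a fixed compact subset of $\mathbb C\setminus\{0\}$, and let $\varepsilon$ be small. Then $y=O(\varepsilon)$, and $y=\frac{i\pi\varepsilon}2\operatorname{sgn}\operatorname{Im}w$ whenever $|\operatorname{Im}w|\ge2\varepsilon$.

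The normal of the half-space is $\nu=w-\lambda Aw-y=w+O(\varepsilon)$. We have $w-\lambda Ay=y+\nu+\delta$, where $\delta=\varepsilon(3w+2\bar w)+O(\varepsilon^2)$. Since $\langle\nu+\delta,\nu\rangle>0$, the vector $z-y$ is the component $\frac12(\delta-\bar\delta\nu/\bar\nu)$ of $\delta$ orthogonal to $\nu$. Thus

$$z=y+\varepsilon\big(\bar w-w^2/\bar w\big)+O(\varepsilon^2).\tag{5.1}$$

With $p_n=(x_n-x_{n-1})/h$, the algorithm is exactly

$$x_{n+1}-(2-h^2)x_n+x_{n-1}=h^2g_n,\qquad g_n=z_n-(\kappa-\gamma h)p_n.$$

Define $\varphi=h+O(h^3)$ by $2\cos\varphi=2-h^2$. Define $a_n,b_n\in\mathbb C$ by $x_n=a_n+b_n$ and $x_{n-1}=a_ne^{-i\varphi}+b_ne^{i\varphi}$. Then

$$a_{n+1}=e^{i\varphi}\Big(a_n+\frac{h^2g_n}{2i\sin\varphi}\Big),\qquad b_{n+1}=e^{-i\varphi}\Big(b_n-\frac{h^2g_n}{2i\sin\varphi}\Big).\tag{5.2}$$

**Step 2: One revolution.** Let $(a_n,b_n)=(a,b)$ range over a fixed compact subset of $\{|b|<|a|\}$. Put $N=\lceil2\pi/\varphi\rceil$ and $X(t)=ae^{it}+be^{-it}$.

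As long as $(e^{-ij\varphi}a_{n+j},e^{ij\varphi}b_{n+j})$ stays near $(a,b)$, Step 1 gives $g_{n+j}=O(\varepsilon)$. By (5.2), this pair then moves by $O(h\varepsilon)$ per iteration. By induction it stays within $O(\varepsilon)$ of $(a,b)$ for $0\le j\le N$. For these $j$,

$$x_{n+j},\ w_{n+j}=X(j\varphi)+O(\varepsilon),\qquad p_{n+j}=X'(j\varphi)+O(\varepsilon).\tag{5.3}$$

Set

$$G=\bar X-X^2/\bar X+\tfrac{i\pi}2\operatorname{sgn}\operatorname{Im}X-\tfrac8{15}X'.$$

By (5.1) and (5.3), $g_{n+j}=\varepsilon G(j\varphi)+O(\varepsilon^2)$, except where $\operatorname{Im}X(j\varphi)=O(\varepsilon)$. The function $\operatorname{Im}X$ is a sinusoid of amplitude $|a-\bar b|\ge|a|-|b|$. Hence there are $O(\varepsilon/h)$ exceptional indices, and together they contribute $O(\varepsilon^2)$ in (5.2).

The function $G$ has uniformly bounded variation over a period, so the Riemann sums for its Fourier coefficients $\widehat G(\pm1)=\frac1{2\pi}\int_0^{2\pi}G(t)e^{\mp it}dt$ have error $O(h)$. Therefore

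$$e^{-iN\varphi}a_{n+N}=a-i\pi\varepsilon\widehat G(1)+O(\varepsilon^2),\qquad e^{iN\varphi}b_{n+N}=b+i\pi\varepsilon\widehat G(-1)+O(\varepsilon^2).\tag{5.4}$$

**Step 3: The averaged field.** Put

$$\zeta=b/\bar a,\qquad u=\log|a|,\qquad m=\frac1{|a-\bar b|}=\frac{e^{-u}}{|1-\zeta|}.$$

Expand $1/\bar X=\bar a^{-1}e^{it}\sum_{j\ge0}(-\bar b/\bar a)^je^{2ijt}$. The coefficients of $e^{it}$ and $e^{-it}$ in $X^2/\bar X$ are then $a(2\zeta-|\zeta|^2\zeta)$ and $\bar a\zeta^2$. Those of $\frac{i\pi}2\operatorname{sgn}\operatorname{Im}X$ agree with those of $m(X-\bar X)$. Thus

$$\widehat G(1)/a=m+(1-m)\bar\zeta-2\zeta+|\zeta|^2\zeta-\tfrac{8i}{15},\qquad\widehat G(-1)/\bar a=1-m+m\zeta-\zeta^2+\tfrac{8i}{15}\zeta.$$

The phase factors in (5.4) do not affect $\zeta$ or $u$. So $N$ iterations change $(\zeta,u)$ by $\pi\varepsilon V(\zeta,u)+O(\varepsilon^2)$, where

$$V_\zeta=i\big(1-m-(2-m)\zeta^2+2|\zeta|^2-|\zeta|^4\big),\qquad V_u=-(3-m-|\zeta|^2)\operatorname{Im}\zeta-\tfrac8{15}.$$

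The field $V$ does not depend on the parameters.

**Step 4: A trapping region.** Write $\zeta=l-ik$ with $l,k$ real. Then $V_l=-2(2-m)kl$. On the plane $l=0$ we have $m=e^{-u}/\sqrt{1+k^2}$ and

$$V_k=m(1+k^2)-1-4k^2+k^4,\qquad V_u=(3-m-k^2)k-\tfrac8{15}.$$

Hence $V$ vanishes at the point $Z^*$ given by $l=0$, $k=\frac13$ and $m=\frac{58}{45}$.

The Jacobian at $Z^*$ is block triangular. One block is $\partial_lV_l=-\frac{64}{135}$. The other is

$$\frac{\partial(V_k,V_u)}{\partial(k,u)}=\begin{pmatrix}-94/45&-116/81\\113/75&58/135\end{pmatrix},$$

with trace $-224/135$ and determinant $7656/6075$. All three eigenvalues therefore have negative real part.

By Lyapunov's theorem, there are an inner product on $\mathbb R^3$, a number $\alpha>0$ and a closed ball $B\subset\{|\zeta|\le\frac12\}$, of radius $r$ and centre $Z^*$, on which

$$\langle V(Z),Z-Z^*\rangle\le-\alpha\|Z-Z^*\|^2.$$

If $(\zeta,u)\in B$, its distance from $Z^*$ after $N$ iterations is at most $(1-\alpha\varepsilon)r+O(\varepsilon^2)$. This is at most $r$ when $\kappa_0$ is small.

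Consequently, every run that starts in the interior of $B$ returns to $B$ every $N$ iterations, and (5.3) applies on each block. There $|X|\ge|a|/2$ is bounded below by an absolute constant, and $X(t+\pi)=-X(t)$. The assertions about $\{x_n\}$ follow. Since $\operatorname{Im}X$ has amplitude at least $|a|/2$, Step 1 gives the assertion about $\{y_n\}$. $\square$

**Remark 5.2** The nonconservative term in (5.1) comes from the half-space. For a convex quadratic $f$, Tseng's update $z=y+\lambda(Aw-Ay)$ makes $w-z$ the gradient of a convex function, namely a multiple of the forward-backward envelope of Patrinos and Bemporad [23].

### 5.2 A quasiconvex potential on the line

**Theorem 5.3** *Let $\gamma\le\sigma\rho/1500$. There is an $L$-Lipschitz map $A:\mathbb R\to\mathbb R$, with $xAx>0$ for $x\ne0$, for which Algorithm 3.2 with $\mathcal C=\mathbb R$ has a nonconstant periodic run. A primitive of $A$ is quasiconvex, and its only critical point is its minimizer.*

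**Proof** Let $K$ be the largest multiple of $4$ with $\gamma K\le1$. Then $K\ge100$ and $K\ge1/(2\gamma)$. Put $m=K/4-1$ and

$$x_n=K^2-(4n+1)^2+p_n\qquad(-K/4\le n\le m),$$

where $(p_{m-4},p_{m-3},p_{m-2},p_{m-1})=(10,20,30,40)$ and all other $p_n$ vanish. Extend the sequence by $x_{n+K/2}=-x_n$.

Within one period, $x_{n+1}>0$ exactly for $-K/4-1\le n\le m-1$. In this range $d_n=2x_n-x_{n+1}-x_{n-1}$ equals $32$, with four exceptions:

$$d_{-K/4-1}=10,\qquad d_{-K/4}=14,\qquad d_{m-5}=22,\qquad d_{m-1}=82.$$

Put $v_n=x_n-x_{n-1}$, $w_n=x_n+\theta v_n$ and $b_n=w_n-x_{n+1}=d_n-\gamma v_n$. Since $|v_n|\le9K$, we have $1\le b_n\le91$ whenever $x_{n+1}>0$.

Label these positive points $x_{n+1}$ by $j=|4(n+1)+1|$. Each of $j=1,3,\dots,K-1$ occurs once. We compare the points with labels $j$ and $j+2$.

- If $j\le K/2$, the first exceeds the second by $4j+4$. Both have $d_n=32$, and $|v_n|\le8j+48$ at label $j$. Their values $b_n$ thus differ by at most $\gamma(16j+112)\le16\gamma(4j+4)$.
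- If $j>K/2$, the first exceeds the second by at least $4j-36\ge K$. Their values $b_n$ differ by at most $90$.

The smallest positive point is $2K-1$. Let $B$ be the odd piecewise affine function with $B(x_{n+1})=b_n$ that is constant beyond the extreme nodes. By these estimates, $B$ is $182\gamma$-Lipschitz, and $B(x)$ has the sign of $x$.

Define $R=\rho^{-1}B\circ(I+B)^{-1}$. This map is odd and bounded, has the sign of its argument, and satisfies $\rho R(w_n)=b_n$. Its Lipschitz constant is at most $364\gamma/\rho\le\sigma/4$.

Consider the bounded odd $\sigma/2$-Lipschitz functions $a$, with the uniform metric. For these functions, $(I-a)^{-1}$ is increasing and $2$-Lipschitz, and

$$\|(I-a)^{-1}-(I-\tilde a)^{-1}\|_\infty\le2\|a-\tilde a\|_\infty.$$

So $a\mapsto R\circ(I-a)^{-1}$ is a contraction of this complete space. Its fixed point has the sign of its argument and satisfies $a(w-a(w))=R(w)$. With $A=a/\lambda$, the algorithm maps $w_n$ to $w_n-\rho R(w_n)=x_{n+1}$. $\square$

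### 5.3 An unconstrained strongly convex potential

**Theorem 5.4** *There is an absolute constant $c_1>0$ such that, if $M_u\le c_1$, then some smooth strongly convex $f$ on $\mathcal C=\mathbb R^4$, with $L$-Lipschitz gradient, gives a nonconvergent run of Algorithms 3.2 and 3.3.*

**Proof** Identify $\mathbb R^4$ with $\mathbb C^2$, and let $j\in\{1,2\}$. Put $s=\sigma/32$, $\varphi=\sqrt{\rho s}$ and $\kappa=\varphi+\gamma/\varphi$. Then $\kappa=O(c_1s^2)$. Define $r_j$ by

$$(1-\rho r_j)\Delta_j=e^{ij\varphi},\qquad\Delta_j=1+\theta-\theta e^{-ij\varphi}.\tag{5.5}$$

Since $\Delta_j-e^{ij\varphi}=2-2\cos j\varphi-\gamma(1-e^{-ij\varphi})$, we have $r_j=s(j^2+O(\kappa))$.

Choose $h_j\in[s,8s]$ with $h_j(1-h_j)=j^2s$. Put $(\omega_1,\omega_2)=(2\omega,-\omega)$, where

$$\omega=\frac{\sum_jj(1-h_j)\operatorname{Im}r_j}{2\operatorname{Re}(r_2-r_1)}=O(\kappa).$$

With $\beta_j=1-h_j-i\omega_j$, consider the closed curves

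$$W(t)=(e^{ijt})_j,\qquad Y(t)=(\beta_je^{ijt})_j.$$

For small $c_1$ we have $|\beta_1|\le1-s/2$, so the curves are at distance at least $s/2$.

Prescribe the vector field $P=(i\omega_je^{ijt})_j$ along $W$, and $P=((r_j-h_j\beta_j)e^{ijt})_j$ along $Y$. These fields and their first two derivatives are $O(\kappa)$. They are normal to the respective curves, because $\sum_jj\omega_j=0$ and, by the choice of $\omega$, $\sum_jj\operatorname{Im}(r_j\bar\beta_j)=0$.

Both curves belong to the compact family of embedded curves $(\beta_1e^{it},\beta_2e^{2it})$ with $\frac12\le|\beta_j|\le2$. Their nearest-point projections $\Pi$ are therefore smooth, with uniformly bounded derivatives, on tubes of an absolute radius $d\in(0,\frac14)$.

Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes on $[\frac12,\infty)$. On the two disjoint tubes of radius $ds$, define

$$Q(x)=\chi\Big(\frac{\|x-\Pi x\|^2}{d^2s^2}\Big)\langle P(\Pi x),x-\Pi x\rangle,$$

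and put $Q=0$ elsewhere. Normality gives $\nabla Q=P$ on both curves.

The second factor in $Q$ is $O(\kappa s)$, and its first two derivatives are $O(\kappa)$. The $k$th derivative of the cutoff is $O(s^{-k})$. Hence $\|\nabla^2Q\|=O(\kappa/s)\le s/2$ for small $c_1$.

Define $f$ by $\lambda f(\xi)=\frac12\sum_jh_j|\xi_j|^2+Q(\xi)$. The Hessian of $\lambda f$ lies between $\frac s2I$ and $9sI\le\sigma I$. By construction,

$$W(t)-\lambda\nabla f(W(t))=Y(t),\qquad\lambda\nabla f(Y(t))=(r_je^{ijt})_j.$$

By (5.5), $x_n=(e^{ijn\varphi}/\Delta_j)_j$ is a run, with $w_n=W(n\varphi)$ and $y_n=Y(n\varphi)$. It does not converge, since $0<\varphi<\pi$. $\square$

**Proof of Theorem 3.4 and Corollary 3.5** If $M_c\ge20$, then $\gamma\ge10\sigma\sqrt\rho$ or $\rho\ge100\sigma^2$. For the convex class, apply Theorem 4.4(i) or Theorem 4.3(a). If $M_q\ge20$, apply Theorem 4.4(i) or (ii). If $M_u\ge20$, then $\gamma\ge10\sigma^2\sqrt{\sigma\rho}$ or $\rho\ge100\sigma^3$, so Theorem 4.4(iii) or Theorem 4.3(b) applies. This proves part (a).

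Part (b) follows from Theorems 5.1, 5.3 and 5.4, with $c=\min\{\kappa_0,c_1,1/1500\}$.

The upper bounds in the corollary are given by Theorem 4.3. For the lower bounds, let $\theta\to1$. Then $M_c\to\sqrt{\rho/\sigma^2}$ and $M_u\to\sqrt{\rho/\sigma^3}$, so Theorems 5.1 and 5.4 apply when $\rho<c^2\sigma^2$ and $\rho<c^2\sigma^3$, respectively. If $\sigma\le10\kappa_0$, Theorem 5.1 requires only $M_c\le1/10$. $\square$

## 6 Conclusion

For constant parameters and $\lambda L\le1/2$, we have determined, up to absolute constants, when the relaxed inertial subgradient extragradient method converges on three classes of potential problems. On convex problems, the rule $\lambda L\le\sqrt\rho/2$ permits every constant inertial factor in $[0,1)$, as well as Nesterov's factors. Reducing $\rho$ with $\lambda$ fixed can destroy convergence even on a quadratic program. The half-space step raises the critical relaxation factor from order $(\lambda L)^3$ to order $(\lambda L)^2$.

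Our upper and lower constants do not match, and we have not computed $\kappa_0$ or $c_1$. In particular, the results do not decide the specific pairs $(19/20,1/20)$ and $(9/10,1/10)$ at $\lambda L=1/2$. We have not treated the adaptive stepsize of [22, Algorithm 3.4].
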